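\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\MR}{\mathfrak{R}_T}
\newcommand{\uS}{\underline{S}}
\newcommand{\uv}{\underline{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Fairness in Multi-User Dueling Bandits:\\
Nash Is Hardest and Max-Min Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
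\maketitle

\begin{abstract}
A system that learns from the pairwise preferences of several users needs a welfare function to combine their interests. Ahmed and Ghasemi (2026) showed that Nash welfare forces regret of order $T^{2/3}$ in this setting, and interpreted this as the cost of fairness. We determine how the cost depends on the welfare function. For $D$ users, $K\ge 2D$ arms and every non-dictatorial, concave, homogeneous welfare function $f$, the minimax regret over a long horizon $T$ is of order $(K\,\cC(f))^{1/3}T^{2/3}$, up to a factor $\log^{1/3}T$. Here $\cC(f)$ is an explicit maximum over supergradients of $f$. We assume no symmetry, smoothness or Lipschitz continuity. The formula shows that the cost is not monotone in inequality aversion. Max-min welfare, every generalized Gini welfare and every $p$-mean with $p\ge 1/2$ have $\cC(f)=\Theta(1)$, as the plain average does. For the remaining $p$-means, $\cC(f)$ grows polynomially in $D$ and peaks at Nash welfare, where it is $\Theta(D/\log^2D)$. No function in the class exceeds $D/4$. We also characterize the concave monotone welfare functions, homogeneous or not, that force regret of order $T^{2/3}$. This settles a conjecture of Ahmed and Ghasemi for that class.
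\end{abstract}

\section{Introduction}

Recommender systems and language models are often trained on comparisons made by people who disagree. One decision then affects all of them, and the designer has to choose how their interests are combined. The options include the average utility, the Nash Social Welfare, a Gini index and the utility of the worst-off user. Welfare economics describes the outcomes that each option favors \citep{moulin}. A designer who learns preferences online also needs to know how much exploration each option requires.

\citet{ahmed} introduced a model in which this question can be asked. An agent repeatedly presents two of $K$ arms to $D$ users. A user's score for an arm is proportional to the chance that the arm beats her favorite, which is her Condorcet winner. To measure her scores, the agent must present that favorite, and the other users may dislike it. For the product of the utilities, they proved a lower bound of $\Omega(\min(K,D)^{1/3}T^{2/3})$ and upper bounds with the same power of $T$. They conjectured that the lower bound extends to other objectives, naming Gini welfare and the $p$-means, and noted that upper bounds for these would need new tools.

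One might expect the average to be easy to learn, with the difficulty rising steadily toward max-min fairness. Both expectations are false. The average already requires regret of order $T^{2/3}$, so this exponent is the cost of listening to more than one user. The cost of fairness lies in the coefficient of $T^{2/3}$. That coefficient is smallest at the two ends of the fairness spectrum and largest at Nash welfare.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Minimax Regret for Every Homogeneous Welfare Function:} We define a quantity $\cC(f)$ and prove that, for $K\ge2D$ and large $T$, the minimax regret is $\tilde\Theta((K\cC(f))^{1/3}T^{2/3})$ unless $f$ is a dictatorship (Theorem~\ref{thm:main}).
\item \textbf{A Matching Algorithm:} The upper bound is attained by a primal-dual algorithm with a finite-time guarantee (Theorem~\ref{thm:ub}). After a short first phase, it reads at most one user's answer per round.
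\item \textbf{A Dichotomy:} Let $K\ge D+2$. For any concave monotone welfare function, either a fixed lottery over the users' favorites is always optimal, or the minimax regret is $\tilde\Theta(T^{2/3})$ (Theorem~\ref{thm:dich}).
\item \textbf{The Cost of Each Standard Objective:} We evaluate $\cC(f)$ for all $p$-means and all generalized Gini functions (Theorem~\ref{thm:table}). There are transitions at $p=1/2$ and $p=0$. Up to logarithms, no homogeneous welfare function is harder to learn than Nash welfare.
\end{itemize}

\section{Related Work}

\paragraph{Fairness in Multi-armed Bandits}
With numerical rewards, \citet{hossain} and \citet{jones} obtain $\sqrt T$ regret for the product of utilities. \citet{busa} treat Gini welfare, and \citet{agrawal} treat Lipschitz concave functions of the average outcome by Fenchel duality. For the geometric mean, \citet{zhang} show that the optimal power of $T$ is $1-1/D$. That obstruction is absent here because each user has an arm of score one. A separate line of work applies the welfare function across rounds \citep{barman}. In that model \citet{sarkar} find the rate $\sqrt{K^{\max(1,|p|)}/T}$ for $p<0$, which only worsens as inequality aversion grows.

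\paragraph{Dueling Bandits}
Dueling bandits are due to \citet{yue}. The closest work to ours is \citet{ahmed}. We use their model, and their idea of making information available only through duels with an unpopular winner. Costly information also explains the $T^{2/3}$ rates in partial monitoring \citep{bartok} and for Borda regret \citep{saha}. Our separation assumption uses the gap between an arm and its strongest opponent, as in \citet{karnin} and \citet{saad}.

\paragraph{Techniques}
The algorithm uses self-play between no-regret learners \citep{freund}, log-barrier mirror descent \citep{foster,wei}, optimal allocation in stratified sampling \citep{neyman,cochran}, and logarithmic smoothing of importance weights \citep{catoni,neu,sakhi}. What is new is the quantity $\cC(f)$, the perturbation that attains it, and the use of duality to explore and to commit without a Lipschitz bound.

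\section{Preliminaries}

We write $\Delta^n$ for the probability simplex in $\R^n$, $e_d$ for a unit vector, $\delta_a$ for the point mass on arm $a$, and $|v|$ for the $\ell_1$ norm. Inequalities between vectors or matrices are entrywise. Throughout, $D,K,T\ge2$.

\subsection{Problem Definition}
User $d\in[D]$ prefers arm $i$ to arm $j$ with an unknown probability $\cP_{d,i,j}=1-\cP_{d,j,i}$. In round $t$ the agent chooses policies $\pi_t,\pi'_t\in\Delta^K$, and arms $a_t\sim\pi_t$ and $a'_t\sim\pi'_t$ are drawn independently. The agent sees the arms and independent answers $y_t[d]\sim\mathrm{Ber}(\cP_{d,a_t,a'_t})$ for all $d$.

Scores are collected in a matrix $S\in[0,1]^{D\times K}$, defined below, so a policy $\pi$ gives the utility vector $S\pi$. For a known welfare function $f$, let $\pi^*$ maximize $f(S\pi)$ and put $f^*=f(S\pi^*)$. The regret is
\[
R_T=\sum_{t=1}^T\Big(f^*-\tfrac12f(S\pi_t)-\tfrac12f(S\pi'_t)\Big).
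\]

\subsection{Condorcet Winner}
Fix $\Delta\in(0,1/2]$. The agent need not know its value.

\begin{assumption}\label{ass}
Each user $d$ has an arm $w_d$ with $\cP_{d,w_d,a}>1/2$ for all $a\ne w_d$. Moreover, each $a\neq w_d$ has some opponent $a'$ with $\cP_{d,a',a}\ge1/2+\Delta$.
\end{assumption}

The upper bounds of \citet{ahmed} use the stronger condition that every pair of arms has gap at least $\Delta$. As in that paper, the score is $S_{d,a}=2\cP_{d,a,w_d}$. We write $s(a)$ for column $a$ of $S$, and note that $s(w_d)\ge e_d$. The minimax regret $\MR(f)$ is the infimum over algorithms of the supremum of $\E[R_T]$ over instances satisfying Assumption~\ref{ass}.

\subsection{Social Welfare Functions}
A \emph{welfare function} is a continuous, concave, nondecreasing map $f:[0,1]^D\to[0,1]$. We call it \emph{homogeneous} if $f(\one)=1$ and it extends to a continuous concave function on $\R^D_+$ with $f(tu)=tf(u)$ for $t\ge0$. Then $f(u)$ is the common utility level that is as good as $u$, so regrets for different $f$ are in the same units. The main examples are the following.
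\begin{itemize}
\item The $p$-means $(\frac1D\sum_du_d^p)^{1/p}$ for $p\le1$. Utilitarian welfare is $p=1$, and Nash welfare $(\prod_du_d)^{1/D}$ is $p=0$.
\item The generalized Gini functions $\sum_k\omega_ku_{(k)}$, where $u_{(1)}\le\dots\le u_{(D)}$ and $\omega\in\Delta^D$ is nonincreasing. Max-min welfare is $\omega=e_1$.
\item The dictatorships $f(u)=u_d$.
\end{itemize}

For homogeneous $f$, define the closed convex set of weight vectors
\[
\cG=\{g\in\R^D_+:\ \ip gv\ge f(v)\text{ for all }v\in\R^D_+\}.
\]
For $\eta\in[0,1]$, call $(u,g)\in[0,1]^D\times\cG$ an \emph{$\eta$-stable pair} if $\max\{\ip gu,\|g\|_\infty\}\le(1+\eta)f(u)$. A \emph{stable pair} is a $0$-stable pair. In a stable pair, $g$ is a supergradient of $f$ at $u$, and it certifies that mixing $u$ with the vectors $e_d$ cannot raise welfare. Our complexity measure is
\begin{equation}\label{eq:C}
\boxed{\ \cC(f)=\max_{(u,g)\text{ stable}}\Big(\sum_{d=1}^Dg_d\sqrt{u_d\,(f(u)-g_d)}\Big)^2.\ }
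\end{equation}
Let $\cC_\eta(f)$ be the same maximum over $\eta$-stable pairs, with $(1+\eta)f(u)-g_d$ in place of $f(u)-g_d$. The sets of $\eta$-stable pairs are compact, nested and nonempty (Lemma~\ref{lem:dual}). Hence $\cC_\eta(f)$ decreases to $\cC(f)$ as $\eta\downarrow0$.

To read the formula, suppose that an arm with score vector $u$ is compared $n_d$ times with $w_d$, where $s(w_d)=e_d$. The estimate of its linearized welfare has variance of order $\sum_dg_d^2u_d/n_d$. The comparisons cost regret of order $\sum_dn_d(f(u)-g_d)$. By Cauchy--Schwarz, the least possible product of variance and cost is the square in \eqref{eq:C}.

\section{Multi-User Dueling Bandits with General Welfare}

Our main result follows. All proofs not given in the text are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $f$ be a homogeneous welfare function other than a dictatorship, and let $K\ge2D$. Then $0<\cC(f)\le D/4$, and for all sufficiently large $T$,
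\[
c\,\big(K\,\cC(f)\big)^{1/3}T^{2/3}\ \le\ \MR(f)\ \le\ C\,\big((K+D\log(DT))\,\cC(f)\big)^{1/3}T^{2/3}.
\]
\end{theorem}

\subsection{Hardness Result}\label{sec:lb}

\begin{theorem}\label{thm:lb}
For every homogeneous welfare function $f$ and every $K\ge D+2$,
\[
\liminf_{T\to\infty}\ T^{-2/3}\,\MR(f)\ \ge\ \tfrac1{26}\big((K-D)\,\cC(f)\big)^{1/3}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
\textbf{Construction.} Take a maximizer $(u,g)$ in \eqref{eq:C} and put $c_d=f(u)-g_d$. Each user has her own winner, which is worthless to the others. The other $K-D$ arms are compromises. One hidden compromise has scores essentially equal to $u$, and the rest are lower by $\epsilon\sqrt{u_dc_d}$ in coordinate $d$.

\textbf{Analysis.} A duel with $w_d$ yields information at most $\epsilon^2c_d$ and costs regret of order $c_d$. Information therefore has the same price whichever user supplies it, and finding the hidden arm costs order $(K-D)/\epsilon^2$. Playing a wrong compromise costs $\epsilon\sqrt{\cC(f)}$ per round. Balancing the two gives the bound.
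\end{proof}

The same construction finds the exponent for every welfare function.

\begin{theorem}\label{thm:dich}
Fix a welfare function $f$, not necessarily homogeneous, and $K\ge D+2$. As $T\to\infty$:
\begin{enumerate}
\item If $f(q)=f(\one)$ for some $q\in\Delta^D$, then $\sum_dq_d\delta_{w_d}$ is optimal on every instance and $\MR(f)=O(\log T)$.
\item Otherwise $\MR(f)=\Omega(T^{2/3})$ and $\MR(f)=O(T^{2/3}\log T)$.
\end{enumerate}
A homogeneous $f$ is in the first case exactly when it is a dictatorship. In the second case it has $\cC(f)>0$.
\end{theorem}

\citet{ahmed} conjectured that their lower bound extends to welfare functions that are sensitive to one utility being zero. Theorem~\ref{thm:dich} proves the $T^{2/3}$ bound for all the examples they name and gives the exact condition. Sensitivity alone is not enough: $\min\{u_1,\dots,u_D,1/D\}$ is in the first case.

\subsection{Fair-Primal-Dual Algorithm}\label{sec:ub}

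The best allocation of duels depends on weights $g$ that are unknown. For nonsmooth $f$ they can change abruptly under a small change of the scores. Algorithm~\ref{alg} therefore learns the weights and the policy together. It has three phases.

\paragraph{Localization.}
Let $\theta=\eta/4$ and $\beta=\theta^2/(2D)$. By playing all pairs (Lemma~\ref{lem:loc}), the agent finds the winners and a matrix $\uS\ge0$, with columns $\underline s(a)$, such that with high probability
\begin{equation}\label{eq:loc}
\uS\le S\le\uS+\beta\one\one^\top,\qquad \uS_{d,w_d}=1\ \text{ for all }d.
\end{equation}
It then defines
\begin{equation}\label{eq:sets}
\begin{aligned}
z&=\max_{\pi\in\Delta^K}f(\uS\pi), & c_d(g)&=(1+3\theta)z-g_d,\\
u(x)&=\uS x+\beta\one, & \Pi&=\{x\in\Delta^K: f(u(x))\ge z\},\\
h(g)&=\max_a\ip g{\underline s(a)},\qquad & G&=\{g\in\cG: h(g)\le(1+2\theta)z\}.
\end{aligned}
\end{equation}
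The convex sets $\Pi$ and $G$ hold the plausible policies and the plausible weights.

\paragraph{Exploration.}
Two copies of the following learner play the zero-sum game $g^\top Sx$ on $\Pi\times G$. Let $X\subset\R^n_+$ be compact and convex, with a strictly positive point. Its \emph{center} $x^\circ$ maximizes $\sum_i\log x_i$ over $X$. For $x\in X$ write $\tilde x=(x+x^\circ)/2$. The learner starts at $x_1=x^\circ$ and, after receiving the loss vector $\ell_t$, moves to
\begin{equation}\label{eq:omd}
x_{t+1}=\argmin_{x\in X}\ \alpha\ip{\ell_t}{\tilde x}+B(\tilde x,\tilde x_t),\qquad
B(y,y')=\sum_i\Big(\frac{y_i}{y'_i}-1-\log\frac{y_i}{y'_i}\Big).
\end{equation}

\paragraph{Commitment.}
The average policy $\bar x$ does well against every weight in $G$. Its welfare may still be low, because $G$ omits the steep supergradients of $f$. The agent therefore forms a lower confidence vector $\uv$ for $S\bar x$, treats $\uv$ as the score vector of one more arm, and maximizes welfare again.

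\begin{algorithm}[t]
\caption{Fair-Primal-Dual (halts when $T$ rounds have been played)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, homogeneous welfare function $f$, slack $\eta\in(0,1]$.
\STATE $V\gets16\,\cC_\eta(f)$, \ $L\gets\log(DT)$, \ $H\gets K+DL$, \ $W\gets(HV)^{1/3}T^{2/3}$.
\STATE Run the localization phase and compute \eqref{eq:sets}.
\STATE $b\gets\theta^2z$, \ $N\gets\lceil W/b\rceil$, \ $\alpha\gets bW/(VT)$. Let $x_1=x^\circ$ and $g_1=g^\circ$ be the centers of $\Pi$ and $G$.
\FOR{$t=1,\dots,N$}
\STATE Let $g'$ maximize $\sum_d\tilde g_{t,d}\sqrt{u_d(\tilde x_t)c_d(g)}$ over $g\in G$, and let $A_t$ be the maximum.
\STATE $\mu_d\gets(b/A_t)\,\tilde g_{t,d}\sqrt{u_d(\tilde x_t)/c_d(g')}$ for each $d$.
\STATE Let $\sigma\in\Delta^K$ maximize $f\big((1-|\mu|)\uS\sigma+\mu\big)$.
\STATE Play $\pi_t=(\tilde x_t+\beta\sum_d\delta_{w_d})/(1+D\beta)$ and $\pi'_t=(1-|\mu|)\sigma+\sum_d\mu_d\delta_{w_d}$.
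\STATE Select at most one user, choosing each $d$ with $w_d=a'_t$ with probability $\mu_d/\pi'_t(a'_t)$.
\STATE $\hat S_t\gets0$. If user $d$ was selected, set entry $(d,a_t)$ of $\hat S_t$ to $2y_t[d]/(\mu_d\pi_t(a_t))$.
\STATE Update $x_t$ on $\Pi$ by \eqref{eq:omd} with loss $-\hat S_t^\top g_t$.
\STATE Update $g_t$ on $G$ by \eqref{eq:omd} with loss $\ell_{t,d}=\log\big(1+\alpha g^\circ_d(\hat S_tx_t)_d\big)/(\alpha g^\circ_d)$.
\ENDFOR
\STATE $\bar x\gets\frac1N\sum_tx_t$, \ and $\uv_d\gets\frac1N\big(\sum_t\ell_{t,d}-L/(\alpha g^\circ_d)\big)_+$ for each $d$.
\STATE Let $(m,\sigma)\in[0,1]\times\Delta^K$ maximize $f(m\uv+(1-m)\uS\sigma)$.
\STATE Use $\hat\pi=m\bar x+(1-m)\sigma$ as both policies in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
Let $f$ be a homogeneous welfare function and $\eta\in(0,1]$. For all $K,D,T$ and every instance satisfying Assumption~\ref{ass}, Algorithm~\ref{alg} has
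\[
\E[R_T]=O\Big(\big((K+D\log(DT))\,\cC_\eta(f)\big)^{1/3}T^{2/3}
+\Big(\frac{K^2}{\Delta^2}+\frac{(K+D)^4}{\eta^4}\Big)\log(KDT)\Big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:dich} gives $\cC(f)>0$. By Cauchy--Schwarz, the square in \eqref{eq:C} is at most $\ip gu\sum_dg_d(f(u)-g_d)\le D/4$. The lower bound is Theorem~\ref{thm:lb} with $K-D\ge K/2$. For the upper bound, apply Theorem~\ref{thm:ub} with a fixed $\eta$ for which $\cC_\eta(f)\le2\cC(f)$.
\end{proof}

\textbf{Sparse Feedback.} Suppose that only one user answers each duel, and that the agent picks her after the arms are drawn. Localization can be repeated for each user, and the rest of the algorithm is unchanged. Only the second term in Theorem~\ref{thm:ub} grows, by a factor $D$. Theorem~\ref{thm:main} therefore holds in this model too.

\section{Results for Standard Welfare Functions}\label{sec:ex}

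\begin{table}[ht]
\centering
\caption{The cost of each objective. For $K\ge 2D$, the minimax regret is $\tilde\Theta((K\cC(f))^{1/3}T^{2/3})$.}
\label{tab}
\begin{tabular}{lc}
\toprule
\textbf{Welfare function} & \textbf{Order of $\cC(f)$}\\
\midrule
Utilitarian, and $p$-means with $1/2\le p<1$ & $1$\\
$p$-means with $0<p<1/2$ & $D^{(1-2p)/(1-p)}$\\
Nash ($p=0$) & $D/\log^2D$\\
$p$-means with $-\infty<p<0$ & $D^{1/(1-p)}$\\
Max-min, and every generalized Gini function & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:table}
Table~\ref{tab} gives $\cC(f)$ up to factors that depend only on $p$, and up to absolute factors in the last row. For these functions, with constants of the same kind, the two bounds of Theorem~\ref{thm:main} hold once $T$ exceeds a polynomial in $K$ and $1/\Delta$. The lower bounds hold even when every pair of distinct arms has gap at least $1/8$.
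\end{theorem}

The hard instances explain the peak. Learning is expensive when many users have small utility and large marginal weight. Such a user rarely prefers a compromise to her favorite, so her utility is hard to estimate to small relative error. Nash welfare stays of constant order when $D/\log D$ users have utility of order $1/D$, and it gives each of them a weight of constant order. The average gives these users little weight. Under max-min welfare their weights sum to at most one.

\section{Conclusion}

When there are at least twice as many arms as users, formula \eqref{eq:C} determines the cost of learning any homogeneous welfare function from pairwise preferences. Up to logarithms, protecting the worst-off user costs no more than maximizing the average, while Nash welfare costs a further factor $D^{1/3}$.

Three questions remain. For $K<2D$ our upper bound is valid, but we have not matched it in general. When users share winners, one duel measures several of them, and the formula should change. Next, we measure Nash welfare by the geometric mean. The unnormalized product has the same maximizers but is not concave, and our theorems do not give its dependence on $D$. Finally, we do not know whether the $\log T$ in Theorem~\ref{thm:main} is needed.

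\appendix
\section{Proofs}\label{app}

\subsection{Two Basic Lemmas}
A homogeneous welfare function is superadditive: $f(u+v)\ge f(u)+f(v)$. In particular it is nondecreasing on all of $\R^D_+$, and positive at strictly positive vectors.

\begin{lemma}\label{lem:dual}
Let $f$ be homogeneous, and let $U\subset\R^D_+$ be compact and convex with a strictly positive point. Then
\[
\max_{v\in U}f(v)=\min_{g\in\cG}\max_{v\in U}\ip gv.
\]
In particular, some $g\in\cG$ has $|g|=1$, and $(\one,g)$ is a stable pair.
\end{lemma}

\begin{proof}
The inequality $\le$ is the definition of $\cG$. Let $\lambda=\max_Uf>0$. The set $O=\{v>0:f(v)>\lambda\}$ is nonempty, open, convex and disjoint from $U$. So some $g\ne0$ satisfies $\max_U\ip g\cdot\le\inf_O\ip g\cdot$. Since $O$ is closed upward, $g\ge0$. The infimum is positive because $U$ has a strictly positive point, and we rescale $g$ so that it equals $\lambda$. For $v>0$ and $t>\lambda/f(v)$ we have $tv\in O$, which gives $\ip gv\ge f(v)$. By continuity $g\in\cG$. For the last claim take $U=\{\one\}$.
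\end{proof}

\begin{lemma}\label{lem:loc}
For each $\beta\in(0,1]$ there is a procedure that, with probability at least $1-1/T$, uses $O(K^2(\Delta^{-2}+\beta^{-2})\log(KDT))$ rounds and, unless the horizon ends first, returns the true winners and a matrix $\uS\ge0$ satisfying \eqref{eq:loc}.
\end{lemma}

\begin{proof}
Play all pairs of distinct arms in sweeps. After $n$ sweeps, let $\hat\cP$ be the empirical tensor and let $r_n=\sqrt{\log(2KDT)/n}$. Say that user $d$ rejects arm $a$ if $\hat\cP_{d,a',a}>1/2+r_n$ for some $a'$. Stop when $4r_n\le\beta$ and each user $d$ rejects all arms but one. Call that arm $w_d$. Set $\uS_{d,w_d}=1$ and $\uS_{d,a}=2(\hat\cP_{d,a,w_d}-r_n)_+$ for $a\ne w_d$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every entry of $\hat\cP$ is within $r_n$ of its mean for all $n\le T$. On this event no winner is rejected, and every other arm is rejected once $2r_n<\Delta$. Also $0\le S_{d,a}-\uS_{d,a}\le4r_n$.
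\end{proof}

\subsection{Proofs for Section~\ref{sec:lb}}
Both lower bounds come from one finite-time statement.

\begin{lemma}\label{lem:lb}
Let $f$ be any welfare function and $n=K-D\ge2$. Let $u\in[0,1]^D$ and $g\in\R^D_+$ satisfy $f(v)\le f(u)+\ip g{v-u}$ on $[0,1]^D$, and suppose $c_d:=\ip gu-g_d\ge0$ for all $d$. Put
\[
A=\sum_dg_d\sqrt{u_dc_d},\qquad
\zeta=f(u)-\max\big\{f((1-|q|)u+q):\ q\ge0,\ \tfrac14\le|q|\le1\big\}.
\]
Then $\zeta\ge\frac14\min_dc_d$. Suppose $A>0$ and let $\epsilon=(n/(4AT))^{1/3}$. If $\epsilon A\le4\zeta$, and $\epsilon^2\le u_d$ whenever $u_d>0$, then
\[
\MR(f)\ge\tfrac1{26}(nA^2)^{1/3}T^{2/3}-1.
\]
In the instances used, every pair of distinct arms has gap at least $(1-\|u\|_\infty)/2$.
\end{lemma}

\begin{proof}
The supergradient inequality gives $f((1-|q|)u+q)\le f(u)-\ip cq$, which proves the bound on $\zeta$. At $v=0$ it gives $\ip gu\le1$, so $c_d\le1$. Let $\xi_d=\sqrt{u_dc_d}$. Then $u-\epsilon\xi\ge0$ and $\ip g\xi=A$.

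\paragraph{Instances.}
The arms are distinct winners $w_1,\dots,w_D$ and compromises $1,\dots,n$. Let $\tau=1-1/T$. In instance $\cI^0$, every compromise $a$ has $s(a)=\tau(u-\epsilon\xi)$. Instance $\cI^m$, for $m\in[n]$, differs only in that $s(m)=\tau u$.

To realize these scores, let user $d$ rank $w_d$ first, the other winners next and the compromises last, breaking ties by index. For a compromise $a$, set $\cP_{d,a,w_d}=s(a)_d/2<1/2$. In every other duel between distinct arms, the higher-ranked arm wins with probability one. Then $s(w_d)=e_d$, and the claim about gaps holds. Since $D\ge2$, every arm other than $w_d$ loses surely to some arm for user $d$. So Assumption~\ref{ass} holds.

\paragraph{Regret.}
Fix an algorithm and let $\bar\pi=\frac1{2T}\sum_t(\pi_t+\pi'_t)$. In $\cI^m$ we have $f^*\ge f(\tau u)\ge f(u)-1/T$. By concavity,
\[
R_T\ge T\big(f(u)-f(S\bar\pi)\big)-1.
\]
Let $q_d=\bar\pi(w_d)$, and let $r$ be the mass of $\bar\pi$ on compromises other than $m$. Then $S\bar\pi\le(1-|q|)u+q-\epsilon r\xi$. Therefore
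\[
f(u)-f(S\bar\pi)\ge\ip cq+\epsilon Ar\ge0,
\]
and $f(u)-f(S\bar\pi)\ge\zeta$ if $|q|\ge1/4$. Define the disjoint events
\[
E_m=\{\ip cq\le\epsilon A/4\ \text{ and }\ \bar\pi(m)>1/2\}.
\]
Outside $E_m$, we have $\ip cq>\epsilon A/4$, or $r\ge1/4$, or $|q|\ge1/4$. In each case $f(u)-f(S\bar\pi)\ge\epsilon A/4$. Writing $\mathbb P_m$ for the law under $\cI^m$, we obtain
\begin{equation}\label{eq:lb}
\E_m[R_T]\ge\tfrac14\epsilon AT\,(1-\mathbb P_m(E_m))-1.
\end{equation}

\paragraph{Information.}
Let $Q_t=\sum_dc_d(\pi_t(w_d)+\pi'_t(w_d))$, so that $\sum_tQ_t=2T\ip cq$. Truncate the interaction just before the first round that would take $\sum_tQ_t$ above $\epsilon AT/2$. This is a stopping rule, since $Q_t$ is known before round $t$ is played. The event $E_m$ requires that no truncation occurs, so it is determined by the truncated history. Let $\mathbb P'_m$ be the law of that history, including the algorithm's randomness. Let $N_{m,d}$ count the duels between $m$ and $w_d$ in it.

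Instances $\cI^0$ and $\cI^m$ differ only in user $d$'s answer to that duel, for the users with $u_d>0$. The bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ with $y=\tau u_d/2$ shows that one such answer has divergence at most $\epsilon^2c_d$. By the chain rule,
\[
\sum_m\mathrm{KL}(\mathbb P'_0,\mathbb P'_m)\le\epsilon^2\sum_dc_d\,\E_0\Big[\sum_mN_{m,d}\Big]\le\epsilon^2\cdot\frac{\epsilon AT}2=\frac n8 .
\]
The second step uses that $w_d$ appears in round $t$ with conditional probability at most $\pi_t(w_d)+\pi'_t(w_d)$. Pinsker's and Jensen's inequalities now give
\[
\frac1n\sum_m\mathbb P_m(E_m)\le\frac1n\sum_m\mathbb P_0(E_m)+\sqrt{\frac1{16}}\le\frac34 .
\]
By \eqref{eq:lb}, some $m$ has $\E_m[R_T]\ge\epsilon AT/16-1$. The lemma follows because $16\cdot4^{1/3}<26$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Assume $\cC(f)>0$ and take a maximizer $(u,g)$ in \eqref{eq:C}. Since $g\in\cG$ and $\ip gu=f(u)$, it fits Lemma~\ref{lem:lb} with $c_d=f(u)-g_d$ and $A^2=\cC(f)$. If $\zeta>0$, the lemma applies for all large $T$ and we are done.

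Suppose $\zeta=0$. Then some $v=(1-|q|)u+q$ with $|q|\ge1/4$ has $f(v)=f(u)$, which forces $\ip cq=0$. For $t\in(0,1)$ let $u^t=(1-t)u+tv$. By concavity, $f(u)\le f(u^t)\le\ip g{u^t}=f(u)$.

We claim that $\|u^t\|_\infty<1$. Only coordinates with $u_d=1$ need checking. For such a coordinate, $c_d=\sum_{j\ne d}g_ju_j$. If this were zero, every term of $A$ would vanish. Hence $c_d>0$, so $q_d=0$ and $v_d\le3/4$.

For small $\delta>0$, the pair $((1+\delta)u^t,g)$ is therefore stable. All of its values $c_d$ are at least $\delta f(u)>0$, so Lemma~\ref{lem:lb} applies to it for large $T$. Its value of $A^2$ tends to $\cC(f)$ as $t,\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
In the first case, the stated policy has utility vector at least $q$, and hence welfare $f(\one)$. Play it after applying Lemma~\ref{lem:loc} with $\beta=1$.

In the second case, $z_0:=\max_{\Delta^D}f<f(\one)$. Choose $0<\kappa<(f(\one)-z_0)/(D+1)$, and let $u$ maximize $f(v)-\kappa|v|$ over $[0,1]^D$. Then $f(u)\ge f(\one)-\kappa D>z_0+\kappa$, so $|u|>1$ by monotonicity. Lemma~\ref{lem:lb} applies with $g=\kappa\one$ and $c_d=\kappa(|u|-1)>0$. This gives the lower bound.

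For the upper bound, apply Lemma~\ref{lem:loc} with $\beta=T^{-1/3}$ and commit to a maximizer of $f(\uS\pi)$. The policy $\pi=(\pi^*+\beta\sum_d\delta_{w_d})/(1+D\beta)$ has $\uS\pi\ge S\pi^*/(1+D\beta)$. Since $f$ is concave and nonnegative, the committed policy has welfare at least $f^*/(1+D\beta)\ge f^*-D\beta$.

Now let $f$ be homogeneous. A dictatorship is in the first case. Conversely, suppose $f(q)=1$ with $q\in\Delta^D$. Since $f(q)\le\|q\|_\infty$, we have $q=e_d$ for some $d$, and so $f(v)\ge v_d$ for all $v$. The vector $g\in\cG$ with $|g|=1$ has $g_d\ge f(e_d)=1$. Thus $g=e_d$ and $f(v)\le v_d$.

Finally, let $f$ be homogeneous and in the second case, with $u$ and $\kappa$ as above. Slater's condition gives Lagrange multipliers for the constraints $v_d\le1$. So there is $g\ge\kappa\one$, with $g_d=\kappa$ whenever $u_d<1$, such that $u$ maximizes $f(v)-\ip gv$ over $\R^D_+$. By homogeneity the maximum is zero, so $g\in\cG$ and $\ip gu=f(u)$. If $u_d<1$, then $g_d=\kappa<f(u)$. If $u_d=1$, then $f(u)-g_d=\sum_{j\ne d}g_ju_j>0$, because $|u|>1$. The pair is stable and has positive value in \eqref{eq:C}.
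\end{proof}

\subsection{Proofs for Section~\ref{sec:ub}}
We first record the guarantee of the learner \eqref{eq:omd}. The argument is the usual one for mirror descent.

\begin{lemma}\label{lem:omd}
Every $x\in X$ satisfies $\sum_ix_i/x^\circ_i\le n$. If $\alpha|\tilde x_{t,i}\ell_{t,i}|\le1/2$ for all $t$ and $i$, then for every $x\in X$,
\[
\sum_t\ip{\ell_t}{x_t-x}\le\frac{2n}\alpha+2\alpha\sum_{t,i}(\tilde x_{t,i}\ell_{t,i})^2 .
\]
\end{lemma}

\begin{proof}
The first claim is the optimality condition for $x^\circ$. Together with $\tilde x\ge x^\circ/2$, it gives $B(\tilde x,x^\circ)\le n\log2\le n$. The optimality condition in \eqref{eq:omd} and the three-point identity give
\[
\alpha\ip{\ell_t}{\tilde x_{t+1}-\tilde x}\le B(\tilde x,\tilde x_t)-B(\tilde x,\tilde x_{t+1})-B(\tilde x_{t+1},\tilde x_t).
\]
With $\xi_i=\alpha\tilde x_{t,i}\ell_{t,i}\in[-\frac12,\frac12]$, we also have
\[
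\alpha\ip{\ell_t}{\tilde x_t-\tilde x_{t+1}}-B(\tilde x_{t+1},\tilde x_t)
\le\sum_i\max_{r>0}\big((1+\xi_i)(1-r)+\log r\big)
=\sum_i\big(\xi_i-\log(1+\xi_i)\big)\le\sum_i\xi_i^2 .
\]
Add the two displays, sum over $t$, and use $x_t-x=2(\tilde x_t-\tilde x)$.
\end{proof}

In the next three lemmas we condition on a localization phase that returned the true winners and a matrix satisfying \eqref{eq:loc}. Put $\rho=D\beta=\theta^2/2$, so that $\rho z=b/2$. Recall that $\theta\le1/4$.

\begin{lemma}\label{lem:sets}
\begin{enumerate}
\item[(a)] $z=\min_{\cG}h$ and $1/D\le z\le f^*\le(1+\rho)z$.
\item[(b)] $\pi^*\in\Pi$, and some $g^*\in G$ has $\max_a\ip{g^*}{s(a)}=f^*$. Both $\Pi$ and $G$ are compact and have strictly positive points.
\item[(c)] For $x\in\Pi$ and $g\in G$, we have $\theta z\le c_d(g)\le2$ and $\big(\sum_dg_d\sqrt{u_d(x)c_d(g)}\big)^2\le2\,\cC_\eta(f)$.
\end{enumerate}
\end{lemma}

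\begin{proof}
Since $\underline s(w_d)\ge e_d$, we have $\|g\|_\infty\le h(g)$ for $g\ge0$. Hence, for all $x\in\Delta^K$,
\begin{equation}\label{eq:h}
\ip g{Sx}\le\ip g{u(x)}\le(1+\rho)h(g).
\end{equation}

(a) The policy $\pi=\frac1D\sum_d\delta_{w_d}$ has $\uS\pi\ge\one/D$. So $z\ge1/D$, and Lemma~\ref{lem:dual} gives $z=\min_\cG h$. The bound $z\le f^*$ follows from $\uS\le S$. The last bound is \eqref{eq:h} with $x=\pi^*$ and $g$ a minimizer of $h$.

(b) We have $f(u(\pi^*))\ge f^*\ge z$. Lemma~\ref{lem:dual} with $U=S\Delta^K$ gives $g^*\in\cG$, and $h(g^*)\le f^*<(1+2\theta)z$. Thus $g^*\in G$, and $g^*+\delta\one\in G$ for small $\delta>0$. A maximizer $x$ of $f(\uS x)$ has $f(u(x))\ge z+\beta$, so nearby policies of full support lie in $\Pi$. Both sets are closed and bounded.

(c) The bounds on $c_d(g)$ follow from $0\le g_d\le(1+2\theta)z$ and $z\le1$. Let $v=u(x)/(1+\beta)\in[0,1]^D$. By \eqref{eq:h} and the choice of $\beta$,
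\[
\max\{\ip gv,\|g\|_\infty\}\le(1+\rho)(1+2\theta)z\le(1+3\theta)z\le\frac{(1+4\theta)z}{1+\beta}\le(1+\eta)f(v).
\]
So $(v,g)$ is $\eta$-stable and $c_d(g)\le(1+\eta)f(v)-g_d$. The square is at most $(1+\beta)\cC_\eta(f)$.
\end{proof}

Write $\E_t$ for the expectation given the history before exploration round $t$, and let $Z_t=\tilde g_t^\top\hat S_t\tilde x_t$. The next lemma bounds the cost and the variance of one such round.

\begin{lemma}\label{lem:round}
In each exploration round, $|\mu|\le\theta$ and the regret is at most $2b$. Moreover,
\[
\E_t[\hat S_t]=S,\qquad \E_t[Z_t^2]\le\frac{3V}b,\qquad 0\le Z_t\le\frac5b\sqrt{\frac V\beta}.
\]
\end{lemma}

\begin{proof}
Write $u=u(\tilde x_t)$ and $\tilde g=\tilde g_t$. By convexity, $\tilde x_t\in\Pi$ and $\tilde g\in G$.

\emph{Allocation.} The optimality condition for $g'$ says that
$\sum_d\tilde g_d\sqrt{u_d/c_d(g')}\,(c_d(g)-c_d(g'))\le0$ for all $g\in G$. Equivalently,
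\begin{equation}\label{eq:budget}
\sum_d\mu_dc_d(g)\le b\quad\text{for all }g\in G .
\end{equation}
Since $c_d(g)\ge\theta z$, this gives $|\mu|\le\theta$. The midpoint $g''=(\tilde g+g')/2$ lies in $G$ and satisfies $\tilde g\le2g''$ and $c_d(g')\le2c_d(g'')$. Lemma~\ref{lem:sets}(c) at $g''$ therefore gives $A_t^2\le16\,\cC_\eta(f)=V$. Using $u_d\ge\beta$, we get
\begin{equation}\label{eq:var}
\sum_d\frac{\tilde g_d^2u_d}{\mu_d}=\frac{A_t^2}b\le\frac Vb,\qquad
\frac{\tilde g_d}{\mu_d}=\frac{A_t}b\sqrt{\frac{c_d(g')}{u_d}}\le\frac1b\sqrt{\frac{2V}\beta}.
\end{equation}

\emph{Cost.} We have $S\pi_t\ge u/(1+\rho)$, so $f(S\pi_t)\ge z-\rho z$. We also have $S\pi'_t\ge(1-|\mu|)\uS\sigma+\mu$. By the choice of $\sigma$ and Lemma~\ref{lem:dual},
\[
f(S\pi'_t)\ge\min_{g\in\cG}\big((1-|\mu|)h(g)+\ip g\mu\big).
\]
For $g\notin G$, the expression is at least $(1-\theta)(1+2\theta)z\ge z$. For $g\in G$, it is at least $z-\sum_d\mu_d(z-g_d)$, which is at least $z-b$ by \eqref{eq:budget}. Since $f^*\le z+b/2$, the regret of the round is at most $2b$.

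\emph{Estimator.} User $d$ is selected with probability $\mu_d$, independently of $a_t$, and in that case $a'_t=w_d$. Given also $a_t=a$, her answer has mean $S_{d,a}/2$. So $\hat S_t$ is unbiased. Since $\tilde x_t(a)/\pi_t(a)\le1+\rho\le3/2$, we have $Z_t\le3\max_d\tilde g_d/\mu_d$ and
\[
\E_t[Z_t^2]=2\sum_{d,a}\frac{\tilde g_d^2}{\mu_d}\cdot\frac{\tilde x_t(a)^2}{\pi_t(a)}\,S_{d,a}\le3\sum_d\frac{\tilde g_d^2u_d}{\mu_d}.
\]
Now apply \eqref{eq:var}.
\end{proof}

\begin{lemma}\label{lem:commit}
If $\alpha\le\frac b{20}\sqrt{\beta/V}$, then
$\displaystyle\E[f^*-f(S\hat\pi)]\le\frac{4H}{\alpha N}+\frac{54\alpha V}b+\frac1T$.
\end{lemma}

\begin{proof}
Let $Y=\min_{g\in G}\ip g\uv$.

\emph{Step 1: $Y$ is large on average.} The matrix $\hat S_t$ has at most one nonzero entry. Also $g_t\le2\tilde g_t$, $x_t\le2\tilde x_t$ and $0\le\ell_t\le\hat S_tx_t$. So each learner's loss has at most one nonzero coordinate, and the corresponding product in Lemma~\ref{lem:omd} is at most $2Z_t$ in absolute value. By hypothesis $2\alpha Z_t\le1/2$. Hence, on every sample path and for all $g\in G$,
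\[
\sum_tg_t^\top\hat S_t(\pi^*-x_t)\le\frac{2K}\alpha+8\alpha\sum_tZ_t^2,\qquad
\sum_t\ip{\ell_t}{g_t-g}\le\frac{2D}\alpha+8\alpha\sum_tZ_t^2 .
\]
Next, $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and $g_{t,d}\,g^\circ_d\le\tilde g_{t,d}^2$. Therefore
\[
\ip{g_t}{\ell_t}\ge g_t^\top\hat S_tx_t-\frac\alpha2\sum_dg_{t,d}\,g^\circ_d(\hat S_tx_t)_d^2\ge g_t^\top\hat S_tx_t-2\alpha Z_t^2 .
\]
Finally, $\sum_dg_d/g_d^\circ\le D$ on $G$, so $N\ip g\uv\ge\sum_t\ip g{\ell_t}-DL/\alpha$. Combining these inequalities gives
\[
NY\ge\sum_tg_t^\top\hat S_t\pi^*-\frac{2K+2D+DL}\alpha-18\alpha\sum_tZ_t^2 .
\]
Since $g_t\in\cG$, we have $\E_t[g_t^\top\hat S_t\pi^*]=\ip{g_t}{S\pi^*}\ge f^*$. Thus
\begin{equation}\label{eq:Y}
\E[f^*-Y]\le\frac{2K+2D+DL}{\alpha N}+\frac{54\alpha V}b .
\end{equation}

\emph{Step 2: $\uv$ is a lower confidence vector.} Let $M_d=\alpha g_d^\circ\sum_t(\ell_{t,d}-(Sx_t)_d)$. We have
\[
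\E_t\big[e^{\alpha g^\circ_d\ell_{t,d}}\big]=1+\alpha g^\circ_d(Sx_t)_d\le e^{\alpha g^\circ_d(Sx_t)_d},
\]
so $\E[e^{M_d}]\le1$. Hence $\mathbb P(M_d>L)$ and $\E[(M_d-L)_+]$ are both at most $e^{-L}=1/(DT)$. By the definition of $\uv$,
\[
\uv_d\le(S\bar x)_d+\frac{(M_d-L)_+}{\alpha Ng^\circ_d}.
\]
It follows that $\uv\le S\bar x$ with probability at least $1-1/T$. Moreover $Y\le\ip{g^*}\uv$ and $\ip{g^*}{S\bar x}\le f^*$, so
\[
\E[(Y-f^*)_+]\le\frac{e^{-L}}{\alpha N}\sum_d\frac{g^*_d}{g^\circ_d}\le\frac1{\alpha N}.
\]
Add this to \eqref{eq:Y} and use $2K+2D+DL+1\le4H$. We obtain $\E[(f^*-Y)_+]\le4H/(\alpha N)+54\alpha V/b$.

\emph{Step 3: from $Y$ to welfare.} Suppose $\uv\le S\bar x$. Then $S\hat\pi\ge m\uv+(1-m)\uS\sigma$. Apply Lemma~\ref{lem:dual} to the convex hull of $\uv$ and the columns of $\uS$:
\[
f(S\hat\pi)\ge\min_{g\in\cG}\max\{\ip g\uv,h(g)\}\ge\min\{Y,f^*\}.
\]
The last step uses $\ip g\uv\ge Y$ on $G$, and $h(g)>(1+2\theta)z\ge f^*$ outside $G$. When $\uv\le S\bar x$ fails, the loss is at most one.
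\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The pair $(\one,g)$ from Lemma~\ref{lem:dual} shows that $\cC_\eta(f)\ge\eta$, so $V\ge\beta$. If $T<8000H/\beta^2$, then the trivial bound $R_T\le T$ is within the second term of the theorem. Otherwise $T\ge8000HV^{-1/2}\beta^{-3/2}$, which is equivalent to the hypothesis of Lemma~\ref{lem:commit}.

By Lemma~\ref{lem:loc}, localization and its failure event contribute at most the second term. By Lemma~\ref{lem:round}, exploration contributes at most $2bN\le2W+2$, whether or not the horizon interrupts it. Since $\alpha N\ge W^2/(VT)$ and $W^3=HVT^2$, Lemma~\ref{lem:commit} bounds the expected regret of the last phase by
\[
\frac{4HVT^2}{W^2}+54W+1=58W+1.\qedhere
\]
\end{proof}

\subsection{Proof for Section~\ref{sec:ex}}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
We bound $\cC_\eta(f)$ from above for an explicit $\eta$, and then exhibit stable pairs of the same order. An $\eta$-stable pair has $f(u)>0$ and $\|g\|_\infty\le2$, and its value in the definition of $\cC_\eta$ is at most $2(\sum_dg_d\sqrt{u_d})^2$. We use twice the following consequence of Cauchy--Schwarz:
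\begin{equation}\label{eq:res}
\text{if }r\in[0,2]^D\text{ and }\ip ru\le1/D,\text{ then }\textstyle\sum_dr_d\sqrt{u_d}\le\sqrt2 .
\end{equation}

\paragraph{Upper bound for Gini functions.}
This case includes utilitarian and max-min welfare. Take $\eta=1/D$. We have $f(v)=\min_{\nu\in P}\ip\nu v$, where $P\subset\Delta^D$ is the convex hull of the permutations of $\omega$. Every $g\in\cG$ lies in $P+\R^D_+$, since otherwise separation gives $v\ge0$ with $\ip gv<f(v)$. For an $\eta$-stable pair write $g=\nu+r$ accordingly. Then $\ip ru\le(1+\eta)f(u)-f(u)\le1/D$. By \eqref{eq:res}, $\sum_dg_d\sqrt{u_d}\le1+\sqrt2$, and so $\cC_\eta(f)\le12$.

\paragraph{Upper bound for $-\infty<p<1$.}
Take $\eta=1/((2-p)D)$ and an $\eta$-stable pair $(u,g)$. All sums below run over users with $u_d>0$. Let $x_d=u_d/f(u)\ge u_d$ and $\gamma_d=\partial_df(u)=x_d^{p-1}/D$. Let $I=\{d:g_d>e\gamma_d\}$, and obtain $v$ from $u$ by multiplying the coordinates in $I$ by $\tau=(1-p)/(2-p)$.

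On the segment from $v$ to $u$, we have $\partial_df\le\tau^{p-1}\gamma_d\le e\gamma_d$ for $d\in I$. Since $\ip gv\ge f(v)$,
\[
(1-\tau)\sum_{d\in I}g_du_d=\ip g{u-v}\le\eta+f(u)-f(v)\le\eta+e(1-\tau)\sum_{d\in I}\gamma_du_d .
\]
So $r_d=(g_d-e\gamma_d)_+$ satisfies $\sum_dr_du_d\le(2-p)\eta=1/D$. Also $g_d-r_d\le e\min\{1,\gamma_d\}$. By \eqref{eq:res},
\[
\sum_dg_d\sqrt{u_d}\le\sqrt2+eJ,\qquad J:=\sum_d\min\{1,\gamma_d\}\sqrt{u_d}.
\]
Term $d$ of $J$ is at most $\min\{x_d^{1/2},x_d^{p-1/2}/D\}$. These two expressions agree at $x_0=D^{-1/(1-p)}$. For $p\ne0$ we have $\sum_dx_d^p=D$. There are four cases.
\begin{itemize}
\item If $1/2\le p<1$, then $x^{p-1/2}\le1+x^p$, so $J\le2$.
\item If $0<p<1/2$, each term is at most $\sqrt{x_0}$. So $J^2\le D^2x_0=D^{(1-2p)/(1-p)}$.
\item If $p<0$, term $d$ is at most $x_d^p/(D\sqrt{x_0})$. For $x_d\ge x_0$ this is immediate, and for $x_d<x_0$ it follows from $x_d^p/D\ge x_0^p/D=x_0$. So $J^2\le1/x_0=D^{1/(1-p)}$.
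\item If $p=0$, put $\lambda=f(u)$. Term $d$ equals $\min\{\sqrt{u_d},\lambda/(D\sqrt{u_d})\}\le\sqrt{\lambda/D}$. The users with $u_d\ge D^{-1/2}$ contribute at most $D^{1/4}$ in total. If there are $k$ other users, then $\lambda\le D^{-k/(2D)}$, so $k\le2D\log(1/\lambda)/\log D$. Since $\sqrt\lambda\log(1/\lambda)\le1$, we get $J\le D^{1/4}+2\sqrt D/\log D=O(\sqrt D/\log D)$.
\end{itemize}

\paragraph{Lower bounds.}
Every function in the table is symmetric and concave, so it is at most the average. Hence $u=\frac34\one$ and $g=\one/D$ form a stable pair with $c_d=f(u)-g_d\ge1/4$ and value at least $3/16$. This settles the rows of order one, and all rows when $D<8$.

Now let $p<1/2$ and $D\ge8$. Put $t=(8/D)^{1/(1-p)}\le1$ and
\[
k=\lfloor D/2\rfloor\ \text{ if }p>0,\qquad k=\lfloor D/\log D\rfloor\ \text{ if }p=0,\qquad k=\lceil1/t\rceil\ \text{ if }p<0 .
\]
Let $v$ have $k$ coordinates equal to $t$ and the rest equal to one, and let $\lambda=f(v)\le1$. If $p>0$, then $\lambda^p\ge1/2$. If $p=0$, then $\lambda=t^{k/D}\ge1/e$. If $p<0$, then $k\le2/t\le D/4$ and $1\le\lambda^p\le1+2t^{p-1}/D=5/4$. In every case $\lambda=\Omega_p(1)$ and $\lambda^p\ge1/2$.

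Take $u=v/2$ and $g=\nabla f(v)$. Then $g\in\cG$ and $\ip gu=f(u)=\lambda/2$. The $k$ small coordinates have $g_d=\lambda^{1-p}/8$, and the others have $g_d=\lambda^{1-p}/D$. So $\|g\|_\infty\le\lambda/4$, and the pair is stable with $c_d\ge\lambda/4$. Its value is $\Omega_p(k^2t)$, which is the entry of the table in each case.

\paragraph{Finite horizons.}
Our choices have $1/\eta=O_p(D)$, and $\cC(f)\ge3/16$. For $K\ge2D$, the first term of Theorem~\ref{thm:ub} therefore dominates once $T$ exceeds a polynomial in $K$ and $1/\Delta$. The stable pairs above have $\min_dc_d=\Omega_p(1)$, $\min_du_d\ge D^{-2}/2$ and $3/16\le A^2\le D/4$, up to a factor depending on $p$. So the conditions of Lemma~\ref{lem:lb} hold once $T$ exceeds a polynomial in $K$. These pairs also have $\|u\|_\infty\le3/4$, so all gaps in the hard instances are at least $1/8$.
\end{proof}

\end{document}
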